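# Minimax Error of Approximation and Optimal Sparsity for Binary Feature Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree ensembles, tile coding and winner-take-all codes predict in the same way: an input activates at most $k$ of $N$ binary features, and the active weights are added. For a target of smoothness $s\le1$ in $d$ variables, one active feature gives the optimal error $N^{-s/d}$. We ask what $k$ active features can achieve when $s>1$ and the features may have any shape.

For features learned from a class of polylogarithmic VC dimension, we show that the minimax error is $N^{-\beta}$ up to logarithms, where
$$\beta=\frac sd\left[1-\Big(\frac{s-1}{s-1+d}\Big)^k\right].$$
For features fixed in advance and $1<s\le2$, the same formula holds with the inner ratio replaced by $(s-1)/s$. In these two cases we determine, up to an additive constant, the sparsity needed for a nearly optimal rate. Its order is $\log\log N$. The lower bounds cover oblique and curved trees, hashed codes and arbitrary real weights.

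## 1 Introduction

Many regression models add a few entries read from a large table. Examples include a sum of $k$ trees, tile coding with $k$ tilings [1, 18], and a linear readout of an expand-and-sparsify code [6]. The table size $N$ is the memory of the model, and $k$ is the number of weights used in one prediction. We study how these two resources limit accuracy on smooth targets.

The case $k=1$ is well understood. A fixed partition cannot improve on the error $N^{-1/d}$, however smooth the target is. Davydov [7] showed that an adaptive convex partition attains $N^{-2/(d+1)}$ and saturates at this order. The limitations of step functions also motivated soft trees [14].

Several partitions do better. Arlot and Genuer [3] and Mourtada, Gaïffas and Scornet [15] showed that averaging random trees exploits smoothness up to two, and Cattaneo, Klusowski and Underwood [4] reached all orders by debiasing. These guarantees use polynomially many trees: $n^{2(s-1)/(2s+d)}$ for $n$ observations and $1<s\le2$ [4, Theorem 1]. Constructions with few partitions appear in approximation theory [8] and, as bipartite and multipartite tables, in computer arithmetic [5, 9].

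Lower bounds are scarcer. Dimension counting gives $N^{-s/d}$ regardless of $k$. Finer bounds concern a single partition [7, 15] or a specific geometry, such as axis-aligned forests [11]. To our knowledge, the optimal exponent for general overlapping features has not been determined for any $k\ge2$.

Our contributions are as follows.

* **Minimax error for fixed codes.** We prove a lower bound for arbitrary measurable features. For $1<s\le2$ it matches the multipartite construction for every $k$, so that construction has the best exponent among all schemes that add $k$ table entries.
* **Minimax error for learned codes.** We find the exact exponent for all $d$, $k$ and $s>1$. The lower bound uses only the VC dimension of the features. It also applies to sums of oblique trees of any depth.
* **The optimal number of active features.** We find the least $k$ that gives the rate $N^{-s/d}$ up to a logarithm, and we measure how much feature learning reduces it.

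The proofs are collected in the appendices.

## 2 Minimax Approximation Error for Fixed Codes

Throughout, $d\ge1$ and $s>1$ are fixed, $\sigma=s-1$, $m=\lceil s\rceil-1$, and $N\ge2$. Positive constants $c,C,C_0,\dots$ depend only on $d$ and $s$.

Let $\mathcal F$ be the Hölder ball on $\Omega=[0,1)^d$. Its members have all partial derivatives of order at most $m$ bounded by $1$, and those of order $m$ are $(s-m)$-Hölder with constant $1$. We write $\|\cdot\|$ for the norm of $L^2(\Omega)$. For $a\in\{1,d\}$ put
$$\theta_a=\frac{\sigma}{\sigma+a},\qquad \beta_a(k)=\frac sd\big(1-\theta_a^k\big).$$

### 2.1 Approximation Error

A *$k$-sparse code of size $N$* is a list of at most $N$ measurable sets $S_j\subset\Omega$, called cells, such that every active set $A(x)=\{j:x\in S_j\}$ has at most $k$ elements. Its *models* are the functions
$$g(x)=\sum_{j\in A(x)}w_j,\qquad w_j\in\mathbb R.\tag{1}$$
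Cells need not be connected, and they need not group into partitions.

Let $[x]_b$ denote $x$ with each coordinate truncated to $b$ binary digits. The multipartite method [5, 9] uses models of the form
$$g(x)=f([x]_{b_1})+\sum_{t=2}^k\nabla f([x]_{c_t})\cdot\big([x]_{b_t}-[x]_{b_{t-1}}\big).\tag{2}$$
Each term reads only some digits of $x$, so it is one table lookup. Optimizing the digit blocks gives the following bound.

**Theorem 1.** *Let $1<s\le2$. For all $N$ and $k$ there is a $k$-sparse code of size $N$ in which every $f\in\mathcal F$ has a model $g$ with*
$$\|f-g\|_\infty\le Ck^{1+s/d}N^{-\beta_1(k)}.$$

### 2.2 Minimax Approximation Error

When the code is chosen before the target, the minimax error is
$$R^{\rm fix}(N,k)=\inf_{\text{codes}}\ \sup_{f\in\mathcal F}\ \inf_{w}\|f-g\|.$$

**Theorem 2.** *For all $s>1$, $N$ and $k$,*
$$R^{\rm fix}(N,k)\ge c\,(2^k\log eN)^{-C}N^{-\beta_1(k)}.$$
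*Hence $R^{\rm fix}(N,k)=N^{-\beta_1(k)+o(1)}$ for $1<s\le2$ and every fixed $k$.*

For example, take $d=1$ and $s=k=2$. Bipartite tables reach accuracy $\varepsilon$ with about $\varepsilon^{-2/3}$ entries, and no addressing scheme improves this exponent.

**Remark 1.** A feature with at most $2^b$ nonzero values splits into $2^b$ disjoint cells. Theorem 2 therefore covers quantized features, with $2^bN$ in place of $N$. Real-valued B-splines attain $N^{-s/d}$ with bounded $k$, but any fixed code that does so needs $b=\Omega(\log N)$ bits per activation.

## 3 Minimax Approximation Error for Learned Codes

### 3.1 Learned Code Model

Now the cells may depend on the target. Their complexity must be limited, since otherwise the level sets of $f$ could store $f$ at no cost. We require each cell to belong to a class $\mathcal S$ of measurable sets with VC dimension at most $V$, where $V\ge1$.

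Let $\mathcal G(N,k,\mathcal S)$ consist of the models of all $k$-sparse codes of size $N$ with cells in $\mathcal S$. Define
$$R^{\rm lrn}(N,k,V)=\inf_{\mathrm{VC}(\mathcal S)\le V}\ \sup_{f\in\mathcal F}\ \inf_{g\in\mathcal G(N,k,\mathcal S)}\|f-g\|.$$
Polylogarithmic $V$ covers selection from any dictionary of polynomial size. It also covers trees of polylogarithmic depth whose splits are hyperplanes, polynomials of bounded degree or ReLU networks of polylogarithmic size.

### 3.2 Approximation Error

Formula (2) splits the digits of the input among the tables. A learned code can split the digits of the output. Take dyadic numbers $h=\ell_0\le\dots\le\ell_k=1$, and let $\delta_t$ be the largest power of $1/2$ not exceeding $h\ell_t^{\sigma}$.

**Technique 1** (conversion of $f$ into $k$ tables).

1. Let $\bar x$ be the lower corner of the dyadic cube of side $h$ containing $x$.
2. For $t<k$ and each dyadic cube $Q$ of side $\ell_t$, take the Taylor polynomial of $f$ of degree $m$ at the lower corner of $Q$. Round its coefficients to multiples of $\delta_0$, and call the result $P_Q$.
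3. For $x\in Q$ set $v_t(x)=\delta_t\lfloor (P_Q(x)-P_Q(\bar x))/\delta_t\rfloor$. Set $v_k=0$.
4. Return $g(x)=f(\bar x)+\sum_{t<k}\big(v_t(x)-v_{t+1}(x)\big)$.

The cells of table $t$ are the level sets of $v_t-v_{t+1}$ inside the cubes of side $\ell_t$. The term $f(\bar x)$ is included in the weights of table $0$.

**Theorem 3.** *For all $s>1$, $N$ and $k$ there is a class $\mathcal S$ of at most $N^C$ sets, hence of VC dimension at most $C_*\log N$, such that every $f\in\mathcal F$ has a model $g\in\mathcal G(N,k,\mathcal S)$ with*
$$\|f-g\|_\infty\le Ck^{s/d}N^{-\beta_d(k)}.$$

### 3.3 Minimax Approximation Error

**Theorem 4.** *For all $s>1$, $N$, $k$ and $V$,*
$$R^{\rm lrn}(N,k,V)\ge c\,(2^kV\log eN)^{-C}N^{-\beta_d(k)}.$$
*Hence $R^{\rm lrn}(N,k,V)=N^{-\beta_d(k)+o(1)}$ for every fixed $k$, whenever $C_*\log N\le V\le N^{o(1)}$.*

Convex sets have infinite VC dimension when $d\ge2$, but the lower bound extends to them.

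**Corollary 1.** *For all $N$ and $k$ there is $f\in\mathcal F$ such that every sum $g$ of $k$ oblique trees with $N$ leaves in total satisfies*
$$\|f-g\|\ge c\,(2^k\log eN)^{-C}N^{-\beta_d(k)}.$$
*The same holds for the models of all $k$-sparse codes of size $N$ with convex cells.*

For $k=1$ and $s=2$ the exponent is Davydov's $2/(d+1)$.

**Remark 2.** Our upper bounds are uniform, and our lower bounds hold on a set of constant measure. The results are therefore valid in every $L^p$, $1\le p\le\infty$.

Theorems 2 and 4 share one proof. Locally, the active features split into a common core and a widely spread remainder. The core cancels when we subtract the predictions at two points. A small random subset of all the features contains the remainders of some such pairs in many regions. An accurate model would thus let a few features predict many independent slopes of a random target, which a counting argument excludes.

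Keeping a random subset of memory is the cell-sampling method from data structure lower bounds [13, 16]. The decomposition adapts spread set families [2] and density-restoring partitions [10], and the count of colliding pairs resembles Kaufman's projection argument [12]. The exact exponents come from matching each size of the core to its own spatial scale.

## 4 Optimal Number of Active Features

Let $k^{\rm fix}(N)$ and $k^{\rm lrn}(N)$ be the least $k$ for which the corresponding minimax error is at most $N^{-s/d}\log N$. In this section we assume $C_*\log N\le V\le(\log N)^{O(1)}$.

**Theorem 5.** *As $N\to\infty$,*
$$k^{\rm lrn}(N)=\frac{\log\log N-\log\log\log N}{\log(1+d/\sigma)}+O(1)\qquad(s>1),$$
$$k^{\rm fix}(N)=\frac{\log\log N-\log\log\log N}{\log(1+1/\sigma)}+O(1)\qquad(1<s\le2).$$
*For $s>2$ we have $k^{\rm fix}(N)=\Theta(\log\log N)$.*

### 4.1 Comparison of Fixed and Learned Codes

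Each additional active feature multiplies the gap to the exponent $s/d$ by $\theta_a$. The table shows the attained fraction of $s/d$ when $s=2$.

| Code | $k=1$ | $k=2$ | $k=3$ |
|---|---|---|---|
| Fixed, any $d$ | $1/2$ | $3/4$ | $7/8$ |
| Learned, $d=2$ | $2/3$ | $8/9$ | $26/27$ |
| Learned, $d=9$ | $0.9$ | $0.99$ | $0.999$ |

For $s=2$ the ratio $k^{\rm fix}/k^{\rm lrn}$ tends to $\log_2(d+1)$. In one dimension with $s\le2$, learning the features does not change the exponent.

### 4.2 Optimal Model Size for Regression

Suppose we observe $n$ independent pairs $(X_i,f(X_i)+\zeta_i)$, with uniform inputs and independent standard Gaussian noise. The unrestricted minimax value of $\mathbb E\|\hat f-f\|$ over $\mathcal F$ has order $n^{-s/(2s+d)}$ [17].

**Corollary 2.** *Fix $k$, and require the estimator to output a model of a $k$-sparse code of size $N$. Take $a=d$ for learned codes, and $a=1$ for fixed codes with $s\le2$. With the best choice of class or code, the minimax risk has order*
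$$n^{-s/(2s+d)}+N^{-\beta_a(k)},$$
*up to a power of $\log N$ in the second term.*

Thus, up to logarithms, the smallest such model that keeps the unrestricted rate has $\big(n^{d/(2s+d)}\big)^{1/(1-\theta_a^k)}$ weights.

## 5 Conclusions

We determined the minimax exponent of $k$-sparse binary codes: for learned codes at every smoothness above one, and for fixed codes at smoothness between one and two. With fixed features or features of polylogarithmic VC dimension, bounded sparsity always costs a polynomial factor in memory. About $\log\log N$ active features reduce this cost to logarithmic factors.

Several questions remain. We do not know the exact exponent for fixed codes with $s>2$. Our optimal cells are not convex, so Corollary 1 need not be tight for trees. We have not optimized the logarithmic factors. Finally, our estimator converts a pilot estimate into tables, and we do not analyze greedy or gradient training of the features.

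## Appendix A. Proofs for Subsections 2.1 and 3.2

If $N\le Ck$, both theorems hold with $g=0$. We therefore assume that $N/k$ exceeds a large constant.

**Proof of Theorem 1.** Write $\theta=\theta_1=\sigma/s$, and define $\lambda>0$ by $k2^{d(\lambda+2)}=N$. For $1\le t\le k$ put
$$e_t=\sigma\lambda(1-\theta^{k-t}),\qquad P=\lambda+e_1=s\lambda(1-\theta^k).$$
Use (2) with $b_t=\lceil P-e_t\rceil$ and $c_t=\lceil e_{t-1}/\sigma\rceil$. The $b_t$ are nondecreasing. Also $c_t\le b_{t-1}$, because $e_{t-1}/\sigma\le\lambda\le P-e_{t-1}$.

The identity $s\theta=\sigma$ gives $e_{t-1}/\sigma+e_{t-1}-e_t=\lambda$. So term $t\ge2$ reads $c_t+b_t-b_{t-1}\le\lambda+2$ digits of each coordinate, and the first term reads $\lceil\lambda\rceil$. Each term is therefore constant on a partition with at most $N/k$ cells that does not depend on $f$.

The points $[x]_{b_t}$ and $[x]_{b_{t-1}}$ lie in the cube of side $2^{-c_t}$ with corner $[x]_{c_t}$. Since $\nabla f$ is $\sigma$-Hölder, term $t$ differs from $f([x]_{b_t})-f([x]_{b_{t-1}})$ by at most
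$$C2^{-\sigma c_t-b_{t-1}}\le C2^{-P}.$$
Moreover $|f(x)-f([x]_{b_k})|\le C2^{-P}$, as $e_k=0$. Telescoping gives the error $Ck2^{-P}\le Ck(N/k)^{-\beta_1(k)}$. ∎

**Proof of Theorem 3.** Write $\theta=\theta_d$, and let $N_0=N/(C_1k)\ge1$ with $C_1$ large. Put $q_t=N_0^{-\theta^{k-t}}$ for $0\le t\le k$. Let $\ell_t\le1$ be the largest power of $1/2$ with $\ell_t^{-d}\ge N_0q_t$. Then $\ell_k=1$, and we apply Technique 1.

On a cube $Q$ of side $\ell_t$, Taylor's theorem gives $|\nabla(f-P_Q)|\le C(\ell_t^\sigma+\delta_0)\le C\ell_t^\sigma$. Since $x$ and $\bar x$ lie in the same such cube,
$$|f(x)-f(\bar x)-v_t(x)|\le C\delta_t.\tag{3}$$
This also holds for $t=k$, because $\delta_k=h$. As $g(x)=f(\bar x)+v_0(x)$, the error is at most $Ch^s\le CN_0^{-\beta_d(k)}$.

The difference $v_t-v_{t+1}$ is an integer multiple of $\delta_t$, and by (3) it is at most $C\delta_{t+1}$ in absolute value. Using $q_{t+1}=q_t^{1+d/\sigma}$, the number of its values is at most
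$$C\delta_{t+1}/\delta_t\le C(q_t/q_{t+1})^{\sigma/d}=C/q_t.$$
There are at most $2^dN_0q_t$ cubes of side $\ell_t$. Hence each table has at most $CN_0$ cells, and the total is at most $N$ when $C_1$ is large.

A cell is specified by $t$, a cube, an integer of size $O(1/\delta_0)$, and at most two rounded polynomials. Each polynomial has boundedly many coefficients, with $O(1/\delta_0)$ possible values each. Since $1/\delta_0\le CN^{s/d}$, at most $N^C$ cells arise over all $f\in\mathcal F$. ∎

## Appendix B. Proofs for Subsections 2.2 and 3.3

We start with two lemmas about sparse set systems.

**Lemma 1.** *Let $1\ge q_0\ge\dots\ge q_k>0$, $K_0=2$ and $K_{t+1}=K_t/q_t$. Let $B$ be a finite set with uniform law $\mu_B$, and let $|A(x)|\le k$ for $x\in B$. Then at least half of $B$ is covered by disjoint pieces $E$, each having a type $t\in\{0,\dots,k\}$ and a core $U$, such that:*

1. *$\mu_B(E)\ge1/K_t$, and $U\subset A(x)$ for all $x\in E$;*
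2. *the uniform law $\nu_E$ on $E$ satisfies $\nu_E\{x:T\subset A(x)\setminus U\}\le q_t^{|T|}$ for every set $T$.*

**Proof.** Let $Y$ be the uncovered part of $B$. While $\mu_B(Y)\ge1/2$, choose a set $U$ of largest size $t\le k$ for which
$$E=\{x\in Y:U\subset A(x)\}$$
has measure at least $1/K_t$. The empty set qualifies. Remove $E$ from $Y$ and repeat.

Property 1 is immediate. Property 2 is trivial unless $T$ is nonempty, disjoint from $U$, and $t+|T|\le k$. In that case maximality bounds the probability by $K_t/K_{t+|T|}\le q_t^{|T|}$. ∎

**Lemma 2.** *Let $E$ be a piece of type $t$ with core $U$, and put $p=\min(1,64kq_t)$. Let $Z$ contain each index independently with probability $p$. For $x\in E$ set*
$$D(x)=A(x)\setminus U,\qquad W_Z(x)=p^{-|D(x)|}\,\mathbf 1\{D(x)\subset Z\}.$$
*Then $\mathbb EW_Z(x)=1$, and $\operatorname{Var}\int_GW_Z\,d\nu_E\le1/32$ for every set $G$.*

**Proof.** The first claim is clear. For the second,
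$$\operatorname{Cov}(W_Z(x),W_Z(x'))=p^{-|D(x)\cap D(x')|}-1=\sum_{\emptyset\ne T\subset D(x)\cap D(x')}(1/p-1)^{|T|}.$$
These covariances are nonnegative, so we may integrate over all of $E\times E$. Integrating first in $x'$ and using Lemma 1 bounds the variance by
$$\big(1+q_t(1/p-1)\big)^k-1\le e^{1/64}-1\le1/32.\qquad∎$$

We treat two cases together.

* In the *fixed case*, $a=1$, $V=1$, and $\mathcal G$ is the set of models of one $k$-sparse code of size $N$.
* In the *learned case*, $a=d$ and $\mathcal G=\mathcal G(N,k,\mathcal S)$, where $\mathrm{VC}(\mathcal S)\le V$.

**Proposition 1.** *Let $\Gamma=C_0(2^kV\log eN)^3$ with $C_0$ sufficiently large. There are $\varepsilon\ge2^{-s}\Gamma^{-1-s/d}N^{-\beta_a(k)}$ and a random function $f$, taking finitely many values in $\mathcal F$, such that*
$$\mathbb E\inf_{g\in\mathcal G}\operatorname{vol}\{|f-g|>\varepsilon\}\ge1/16.$$

It follows that some $f\in\mathcal F$ has $\|f-g\|\ge\varepsilon/4$ for all $g\in\mathcal G$. This proves Theorems 2 and 4.

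**Proof of Proposition 1.**

*Step 1: scales.* Write $\theta=\theta_a$ and $q_t=N^{-\theta^{k-t}}$ for $0\le t\le k$. Let $\ell_t$ be the power of $1/2$ with
$$\Gamma Nq_t\le\ell_t^{-d}<2^d\Gamma Nq_t.$$
Put $h=\ell_0$ and $\varepsilon=h^s/\Gamma$. This $\varepsilon$ satisfies the stated bound. We call dyadic cubes of side $\ell_t$ *cubes of level $t$*, and those of side $h$ *base cubes*.

Since $q_{t+1}=q_t^{1+a/\sigma}$, the numbers in Lemma 1 are $K_t=2(q_0/q_t)^{\sigma/a}$. Consequently,
$$K_t^{a/d}\le C(\ell_t/h)^\sigma.\tag{4}$$

Let $H$ be the power of $2$ in $[1/\varepsilon,2/\varepsilon)$, and put $L=\log(eHN)$. Then $L\le C(\log C_0+k+\log V+\log eN)$. Hence
$$4^kk^4VL/\Gamma\to0\quad\text{as }C_0\to\infty,\ \text{uniformly in }N,k,V.\tag{5}$$
The other constants in this proof do not depend on $C_0$.

*Step 2: the random target.* Fix a smooth function $\psi$ that equals $1$ on $[-\frac12,\frac12]^d$ and is supported in $(-1,1)^d$. With $x_Q$ the center of $Q$, set
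$$f(x)=\alpha\sum_{t=0}^k\ \sum_{Q\text{ of level }t}\ell_t^\sigma\,\psi\Big(\frac{x-x_Q}{\ell_t}\Big)\,\xi_{t,Q}\cdot(x-x_Q).$$
The slopes $\xi_{t,Q}$ are independent and uniform on $\{1/H,2/H,\dots,1\}^d$.

Each summand is $\ell_t^s$ times a smooth function of $(x-x_Q)/\ell_t$ with bounded derivatives. At most $2^d$ summands of one level overlap at any point. So each level has bounded Hölder norm, and $f\in\mathcal F$ for $\alpha=c/(k+1)\le1$.

Divide the cubes of each level into $2^d$ classes according to the parities of their integer coordinates. Within one class, the summand of a cube vanishes on all the other cubes.

*Step 3: collisions.* Fix $u\in[0,1/H)^d$ and consider the grid $X=u+H^{-1}\{0,\dots,H-1\}^d$. Until Step 7 we identify sets with their intersections with $X$. Let $\mu$ be the uniform law on $X$, and $\mu_Q$ the uniform law on a cube $Q$.

Given a level $t$, abbreviate $\ell=\ell_t$, $K=K_t$, $M=\ell^{-d}$ and $p=\min(1,64kq_t)$. Say that a pair $(x,x')$ *collides* for a function $v$ if
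$$|(f-v)(x)-(f-v)(x')|\le2\varepsilon.\tag{6}$$

Let $x,x'$ lie in a cube $Q$ of level $t$. Fix $v$ and all slopes except $\xi_{t,Q}$. The expression inside the absolute value in (6) is a constant plus $\alpha\ell^\sigma\xi_{t,Q}\cdot(x-x')$. For $x\ne x'$, collision confines one coordinate of $\xi_{t,Q}$, given the others, to an interval of length $4\varepsilon/(\alpha\ell^\sigma|x-x'|_\infty)$. Since $1/H\le\varepsilon$, the probability of collision is at most
$$\kappa(x,x')=\min\Big(1,\frac r{|x-x'|_\infty}\Big),\qquad r=\frac{5\varepsilon}{\alpha\ell^\sigma}\ge\frac1H,\tag{7}$$
where $\kappa(x,x)=1$.

Let $E$ be a subset of a base cube $B$ with $\mu_B(E)\ge1/J$. For $\rho\ge1/H$, counting grid points gives
$$\nu_E\{x':|x-x'|_\infty\le\rho\}\le\min\big(1,J(3\rho/h)^d\big)\le3J^{1/d}\rho/h.$$
Put $y=3J^{1/d}r/h\ge1/H$. Then, for every $x$,
$$\int\kappa(x,x')\,d\nu_E(x')\le\int_0^1\min(1,y/\tau)\,d\tau\le yL\le C\,\frac{kL}{\Gamma}\,J^{1/d}\Big(\frac h\ell\Big)^\sigma.\tag{8}$$

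*Step 4: measures on pairs.* Given a $k$-sparse code, apply Lemma 1 in each base cube. In the fixed case we do this once, independently of $f$. For index sets $Z,Z'$ and a cube $Q$ of level $t$, define
$$\pi^0_Q(x,x')=\sum_{E\subset Q\text{ of type }t}\mu_Q(E)\,W_Z(x)W_{Z'}(x')\,\nu_E(x)\nu_E(x').$$

In the fixed case let $\pi_Q=\pi_Q^0$. In the learned case the pieces depend on the whole code, so we use instead
$$\pi_Q(x,x')=K\,p^{-|A(x)\cap Z|-|A(x')\cap Z'|}\sum_{\text{base cubes }B\subset Q}\mu_Q(B)\,\mu_B(x)\mu_B(x').\tag{9}$$
This measure depends only on the cells indexed by $Z$ and $Z'$. It dominates $\pi_Q^0$, because the pieces are disjoint, $\mu_B(E)\ge1/K$, and $W_Z(x)\le p^{-|A(x)\cap Z|}$.

Now let $Z,Z'$ be independent random sets as in Lemma 2. In the fixed case, apply (8) to each piece with $J=K$. In the learned case, apply (8) with $E=B$ and $J=1$, and use $\mathbb Ep^{-|A(x)\cap Z|}=(2-p)^{|A(x)|}\le2^k$. In both cases, (4) yields
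$$\mathbb E\int\kappa\,d\pi_Q\le C\,\frac{4^kkL}{\Gamma}\,K^{a/d}\Big(\frac h\ell\Big)^\sigma\le\delta:=\frac{C_2\,4^kkL}{\Gamma}.\tag{10}$$

Put $\eta=1/(64(k+1))$ and $z=\lceil2Np/\eta\rceil$. Since $M\ge\Gamma Nq_t\ge\Gamma$,
$$z\le Ck^2M/\Gamma.\tag{11}$$

A *sample* is a list of at most $z$ cells, each marked as belonging to $Z$, to $Z'$, or to both. The cells come from the given code in the fixed case, and from $\mathcal S$ in the learned case. A sample determines all the measures $\pi_Q$, and the family of samples does not depend on $f$.

Let $v$ be a linear combination of the indicators of the cells in a sample. Say that the sample and $v$ *predict* $Q$ if
$$\int\kappa\,d\pi_Q\le\delta/\eta\qquad\text{and}\qquad\pi_Q\{\text{pairs colliding for }v\}\ge\eta/16.$$

*Step 5: an accurate model predicts many cubes.* Fix $f$, and suppose that $g=\sum_jw_j\mathbf 1_{S_j}\in\mathcal G$ satisfies $\mu(G)\ge7/8$, where $G=\{|f-g|\le\varepsilon\}$. We show that, at some level, one sample and one $v$ predict at least $\eta M$ cubes.

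Call a piece *accurate* if $\nu_E(G)\ge1/2$. The pieces have total mass at least $1/2$. The inaccurate ones have mass at most $2\mu(X\setminus G)\le1/4$. So there is a type $t$ whose accurate pieces have mass at least $1/(4(k+1))=16\eta$. We work at level $t$.

Draw $Z,Z'$ as above and set $v=\sum_{j\in Z\cup Z'}w_j\mathbf 1_{S_j}$. Call an accurate piece of type $t$ *hit* if both $\int_GW_Z\,d\nu_E$ and $\int_GW_{Z'}\,d\nu_E$ are at least $1/4$. By Lemma 2 and Chebyshev's inequality, each condition has probability at least $1/2$. Thus the piece is hit with probability at least $1/4$.

Let $b_Q\in[0,1]$ be the $\mu_Q$-mass of the hit pieces. The average of $\mathbb Eb_Q$ over the cubes of level $t$ is at least $4\eta$. Hence the expected fraction of cubes with $b_Q\ge\eta$ is at least $3\eta$.

Suppose $x,x'\in E\cap G$ and $W_Z(x)W_{Z'}(x')>0$. Then every active index of $x$ or $x'$ outside the core $U$ belongs to $Z\cup Z'$. Therefore
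$$(g-v)(x)=\sum_{j\in U\setminus(Z\cup Z')}w_j=(g-v)(x'),$$
and the pair collides. It follows that the colliding pairs have $\pi_Q^0$-mass, and hence $\pi_Q$-mass, at least $b_Q/16$.

By (10) and Markov's inequality, the expected fraction of cubes with $\int\kappa\,d\pi_Q>\delta/\eta$ is at most $\eta$. Also $\mathbb P(|Z|+|Z'|>z)\le\eta$. Subtracting these two losses from $3\eta$, we obtain a realization with $|Z|+|Z'|\le z$ that predicts at least $\eta M$ cubes. At least
$$M'=\lceil2^{-d}\eta M\rceil$$
of these cubes lie in one parity class.

*Step 6: predicting many cubes is unlikely.* Fix a level and a parity class, and condition on all the slopes outside this class.

First fix a sample and a function $v$. The events that the cubes of the class are predicted are independent. By (7) and Markov's inequality, each has probability at most $16\delta/\eta^2$. So at least $M'$ of them occur with probability at most
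$$\binom M{M'}\Big(\frac{16\delta}{\eta^2}\Big)^{M'}\le\Big(\frac{16e\,2^d\delta}{\eta^3}\Big)^{M'}\le e^{-M'},\tag{12}$$
where the last step uses (5).

Next we count the choices. The Sauer–Shelah lemma states that a class of VC dimension $V$ induces at most $(P+1)^V$ subsets on $P$ points. Hence there are at most $(3(H^d+1)^V+1)^z$ distinct samples on $X$ in the learned case. In the fixed case there are at most $(3N+1)^z$.

For a given sample, list the conditions (6) for every cube of the class, every pair of its points, and every possible value of its slope. This gives at most $2H^{3d}$ affine inequalities in the weights of $v$. Homogeneous halfspaces in $\mathbb R^{z+1}$ have VC dimension $z+1$, so these inequalities have at most $(2H^{3d}+1)^{z+1}$ truth patterns. Weight vectors with the same pattern predict the same cubes for every value of the remaining slopes. One representative of each pattern therefore suffices, however large the weights are.

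By (11) and (5), the total number of choices is at most
$$\exp(CzVL)\le\exp(Ck^2VLM/\Gamma)\le e^{M'/2}.$$
Combine this with (12) and $M'\ge c\Gamma/k$, and sum over levels and parity classes. The outcome of Step 5 has probability at most
$$2^d(k+1)e^{-c\Gamma/k}\le1/2.$$

*Step 7: removing the grid.* For every shift $u$, with probability at least $1/2$, all $g\in\mathcal G$ satisfy $\mu\{|f-g|>\varepsilon\}>1/8$. Hence any assignment $f\mapsto g_f\in\mathcal G$ has $\mathbb E\,\mu\{|f-g_f|>\varepsilon\}\ge1/16$. Averaging over $u$ turns $\mu$ into Lebesgue measure. Taking the infimum over assignments finishes the proof. ∎

**Proof of Corollary 1.** Put $\tau=1/(32kd)$. Discard cells of volume zero, and let $S$ be any other convex cell. By John's theorem, after an affine change of coordinates its closure contains the unit ball and lies in the concentric ball of radius $d$.

A maximal $\tau$-separated subset of $S$ has at most $(3d/\tau)^d$ points. Let $P\subset S$ be their convex hull. On unit vectors the support functions satisfy $h_P\ge h_S-\tau\ge(1-\tau)h_S$. Hence $\operatorname{vol}P\ge(1-d\tau)\operatorname{vol}S$.

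These polytopes have at most $Ck^C$ facets, so they belong to a class of VC dimension $V\le Ck^C$. Replacing each cell by its polytope preserves sparsity. Since $\sum_j\operatorname{vol}S_j\le k$, it changes the model on a set of volume at most $kd\tau=1/32$.

Proposition 1 now gives an $f$ for which every original model has $\operatorname{vol}\{|f-g|>\varepsilon\}\ge1/32$. ∎

## Appendix C. Proofs for Section 4

**Proof of Theorem 5.** Let $\theta$ be $\theta_d$ or $\theta_1$, as appropriate. Let $k_0$ be the least integer with $(s/d)\theta^{k_0}\log N\le\frac12\log\log N$. Then
$$k_0=\frac{\log\log N-\log\log\log N}{\log(1/\theta)}+O(1).$$
Theorems 1 and 3 give error at most $Ck_0^{1+s/d}N^{-s/d}\sqrt{\log N}$. This is below $N^{-s/d}\log N$ for large $N$.

Conversely, suppose some $k\le k_0$ reaches this error. Theorem 2 or 4 gives $\theta^k\log N=O(\log\log N)$, so $k\ge k_0-O(1)$. This direction holds for all $s>1$.

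It remains to construct a fixed code with $k=O(\log\log N)$ when $s>2$. Let $h=2^{-J}$ and $T=\lceil\log_2J\rceil$. For $0\le t\le T$ put $y_t=\min(2^t,J)$ and $\ell_t=2^{y_t}h$. Let $P_t$ be the piecewise Taylor polynomial of $f$ of degree $m$ on the dyadic cubes of side $\ell_t$, and let $P_{T+1}=0$. Then
$$f=\sum_{t=0}^T(P_t-P_{t+1})+O(h^s).$$

On a cube of side $\ell_t$, term $t$ is a polynomial of degree at most $m$, bounded by $Ch^s2^{2sy_t}$. Rescale the cube to $[0,1)^d$. By equivalence of norms on polynomials, the gradient in these coordinates obeys the same bound.

Truncate the coordinates to $D=\lceil2sm\rceil$ blocks of $\lceil y_t/m\rceil$ digits. This changes the term by $O(h^s)$. After expansion, each monomial involves at most $m$ blocks. So the truncated term is a sum of at most $D^m$ tables, each addressed by the cube and $m$ blocks. The number of cells in each table is at most
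$$\ell_t^{-d}2^{dm\lceil y_t/m\rceil}\le2^{dm}h^{-d}.$$

Choose the largest $J$ with $(T+1)D^m2^{dm}h^{-d}\le N$. Then $k=O(\log\log N)$, and the error is at most $C(\log\log N)^{1+s/d}N^{-s/d}$. ∎

**Proof of Corollary 2.** The risk is at least the unrestricted minimax risk. It is also at least the approximation error in Theorem 2 or 4.

For the upper bound, take an unrestricted rate-optimal estimator and project it in $L^2$ onto the closed convex set $\mathcal F$. This does not increase its error. Apply the construction of Theorem 1 or 3 to the projection, and use the triangle inequality. ∎
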